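# Folding and Concavity in the Semivariance Newsvendor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Sim, and Uichanco (2018) determined the worst-case expected profit of a single-item newsvendor who knows only the mean, variance, and semivariance of a nonnegative demand. Their formula has five pieces, and they prove it by matching primal and dual solutions of a moment problem. We give a short direct proof under the same assumptions: positive mean and variance, and semivariance strictly inside its feasible range. The main step is to fold the demand at the order quantity. The first two moments of the folded variable give the three curved pieces, and concavity then forces the two linear pieces. The proof covers every nonnegative order quantity and includes attainment by a distribution on at most three points. For a positive unit cost below the price, their optimal order quantity follows by differentiation.

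**Keywords:** newsvendor • distributional robustness • semivariance • moment bounds

## 1. Introduction

A newsvendor buys $q\ge 0$ units at unit cost $c$ and sells them at unit price $p$ to meet a random demand $\tilde d$. Suppose that the distribution $f$ of the demand is known only to belong to a set $\mathcal F$. The profit that can be guaranteed in expectation is then

$$
\underline{\Pi}(q)=pS(q)-cq,\qquad S(q)=\inf_{f\in\mathcal F}S_f(q),\qquad S_f(q)=E_f\big(\min(\tilde d,q)\big). \tag{1}
$$

The problem is therefore to find the worst-case expected sales $S(q)$.

Scarf (1958) solved this problem when $\mathcal F$ fixes the mean and variance. Natarajan et al. (2018) also fixed the split of the variance between demands above and below the mean. Their main result, Theorem 2.1, gives $\underline{\Pi}$ explicitly on five intervals and shows that three support points suffice for a worst case. The purpose of this paper is to prove that theorem more simply.

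The argument rests on two observations:

1. *One identity for the three curved pieces.* Reflecting at the order quantity changes both the first and the second moment of a one-sided deviation by a multiple of the very expectation that we want to bound. Nonnegativity of the new second moment gives two pieces at once. The Cauchy–Schwarz inequality gives the third.

2. *Interpolation for the two linear pieces.* On each remaining interval, a distribution already at hand is a worst case at both endpoints and has no mass between them. By concavity it is a worst case throughout, so no further estimate or construction is needed.

The proof uses no duality theory, no earlier moment bound, and no lemma from the original paper.

### 1.1. Literature Review

Theorems 2.1 and 2.2 below are due to Natarajan et al. (2018), and we keep their numbering. We claim novelty only for the proof, and none for the formulas or the worst-case distributions. Their primal–dual argument is the only earlier proof known to us. The two elementary estimates in (7) also appear in Section A.1 of their electronic companion, where they serve to determine the feasible range of the semivariance. We rederive them in one line.

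The closest idea is that of Gallego and Moon (1993), who shortened Scarf's proof by applying the Cauchy–Schwarz inequality to $|\tilde d-q|$. Our inequality (4) is their inequality, conditioned on one side of the mean and rearranged. The rearrangement matters because it leaves the unknown first moment and the unknown probability of that side in one place each, where they are easily bounded. Inequality (3) is the familiar quadratic bound on a ramp function. For related elementary arguments with mean and variance information, see Bowers (1969) and Marinelli (2023).

Other work develops general methods. Guo et al. (2022) reduce moment problems to systems of primal–dual equations, after which dual feasibility must be verified. Li et al. (2026) derive optimality conditions in the space of quantile functions. Gao et al. (2026) use variational analysis to study worst-case spectral risk, including a model with a given mean and both semivariances over absolutely continuous laws on a bounded interval. Their feasibility argument contains the two-point law called $f_\beta$ below.

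## 2. Bounding the Expected Profit by Folding the Demand

Fix a mean $m$, a standard deviation $\sigma$, and a normalized semivariance $s$ satisfying

$$
m>0,\qquad \sigma>0,\qquad \frac{\sigma^2-m^2}{\sigma^2+m^2}<s<1. \tag{2}
$$

Let $\mathcal F$ consist of all distributions on $[0,\infty)$ with mean $m$ and with upper and lower semivariances

$$
E\big(((\tilde d-m)^+)^2\big)=u:=\frac{(1+s)\sigma^2}{2},\qquad
E\big(((m-\tilde d)^+)^2\big)=v:=\frac{(1-s)\sigma^2}{2}.
$$

Thus $u,v>0$ and $u+v=\sigma^2$. We use the abbreviations

$$
\alpha=\frac vm,\qquad \beta=\frac{\sqrt{uv}}{\sigma},\qquad b=1-\frac{v}{m^2},\qquad \kappa=bu-\alpha^2=u-\frac{v\sigma^2}{m^2}.
$$

The lower bound on $s$ in (2) says that $um^2>v\sigma^2$. Hence $0<\alpha<\beta$ and $\kappa>0$, and so $0<b<1$.

The following lemma comes from replacing each value $y>h$ of a random variable by its mirror image $2h-y$.

**Lemma 2.1 (Folding).** *Let $\tilde y\ge0$ have a finite second moment, let $h>0$, and put $T=E((\tilde y-h)^+)$. Then*

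$$
4hT\le E(\tilde y^2), \tag{3}
$$

*with equality if $\tilde y$ takes values in $\{0,2h\}$. Moreover,*

$$
\big(E(\tilde y)-2T\big)^2\le \Pr(\tilde y>0)\,\big(E(\tilde y^2)-4hT\big). \tag{4}
$$

**Proof.** See Section A.1. □

### 2.1. Closed-Form Solution

The five pieces meet at the points

$$
q_1=m-\frac{v}{2\alpha},\qquad q_2=m-\frac{v}{2\beta},\qquad q_3=m+\frac{u}{2\beta},\qquad q_4=m+\frac{u}{2\alpha},
$$

which satisfy $m/2=q_1<q_2<m<q_3<q_4$.

**Theorem 2.1 (Natarajan et al. 2018).** *Under (2), the worst-case expected profit is $\underline{\Pi}(q)=pS(q)-cq$, where*

$$
S(q)=
\begin{cases}
bq, & q\in[0,q_1],\\[1ex]
q-\dfrac{v}{4(m-q)}, & q\in[q_1,q_2],\\[2ex]
\dfrac{vq+um}{\sigma^2}-\beta, & q\in[q_2,q_3],\\[2ex]
m-\dfrac{u}{4(q-m)}, & q\in[q_3,q_4],\\[2ex]
\dfrac12\Big(m+bq-\sqrt{(bq-m)^2+\kappa}\Big), & q\in[q_4,\infty).
\end{cases} \tag{5}
$$

*For every $q\ge0$, the infimum in (1) is attained by a member of $\mathcal F$ with at most three support points.*

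**Proof.** See Section A.2. □

To recover the original notation, substitute the definitions of $u$ and $v$, which give

$$
q_2=m-\frac\sigma2\sqrt{\frac{1-s}{1+s}},\qquad
q_3=m+\frac\sigma2\sqrt{\frac{1+s}{1-s}},\qquad
q_4=m+\frac{m(1+s)}{2(1-s)},
$$

$$
\beta=\frac\sigma2\sqrt{1-s^2},\qquad
\kappa=\frac{(1+s)\sigma^2b}{2}-(1-b)^2m^2.
$$

The robust order quantity can be read from the slope of (5).

**Theorem 2.2 (Natarajan et al. 2018).** *Assume (2) and $0<c<p$, and put $\gamma=c/p$. Then $\underline{\Pi}$ is maximized over $q\ge0$ at*

$$
q^*=
\begin{cases}
0, & b\le\gamma<1,\\[1ex]
m-\dfrac12\sqrt{\dfrac{v}{1-\gamma}}, & v/\sigma^2\le\gamma\le b,\\[2ex]
m+\dfrac12\sqrt{\dfrac{u}{\gamma}}, & \alpha^2/u\le\gamma\le v/\sigma^2,\\[2ex]
\dfrac mb+\dfrac{b-2\gamma}{2b}\sqrt{\dfrac{\kappa}{\gamma(b-\gamma)}}, & 0<\gamma\le\alpha^2/u.
\end{cases}
$$

*Where two cases overlap, both values are optimal.*

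**Proof.** See Section A.3. □

### 2.2. Comparison with the Primal–Dual Method

We compare with the method as described in Section 2.1 of Natarajan et al. (2018). A dual solution consists of four multipliers such that

$$
\lambda_0+\lambda_1d+\lambda_2\big((d-m)^+\big)^2+\lambda_3\big((m-d)^+\big)^2\le\min(d,q)\qquad\text{for all }d\ge0.
$$

For each of the five intervals of $q$, the method requires finding the multipliers, checking this inequality on the ranges of $d$ cut out by $m$ and $q$, and exhibiting a feasible distribution with the same objective value.

Our proof replaces these five verifications by the three steps in Table 1. It has no multipliers to find, and the only equation to be solved is handled by completing a square. The equality cases of the lemma also suggest the worst-case distributions, because the folded variable must be zero in (3) and constant on $\{\tilde y>0\}$ in (4).

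**Table 1.** Structure of the Proof of Theorem 2.1

| Step | Order quantities | Source of the bound | Worst-case distribution |
|---|---|---|---|
| 1 | $[q_1,q_2]$ and $[q_3,q_4]$ | Inequality (3) | One family $f_\delta$, $\alpha\le\delta\le\beta$ |
| 2 | $[0,q_1]$ and $[q_2,q_3]$ | Concavity | The end members $f_\alpha$ and $f_\beta$ |
| 3 | $[q_4,\infty)$ | Inequality (4) | Zero and two points symmetric about $q$ |

## 3. Conclusion

The mean-variance-semivariance bound follows from one folding identity, one use of the Cauchy–Schwarz inequality, and the concavity of expected sales. The proof also explains the four breakpoints, which mark where the family $f_\delta$ reaches the limits of feasibility. At $q_1$ and $q_4$ its lowest support point reaches zero. At $q_2$ and $q_3$ its mass at the mean vanishes.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Let $\tilde z=\tilde y-2(\tilde y-h)^+$. This equals $\tilde y$ when $\tilde y\le h$ and $2h-\tilde y$ otherwise. In both cases $\tilde z^2=\tilde y^2-4h(\tilde y-h)^+$. Therefore

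$$
E(\tilde z)=E(\tilde y)-2T,\qquad E(\tilde z^2)=E(\tilde y^2)-4hT.
$$

Inequality (3) says that $E(\tilde z^2)\ge0$, and $\tilde z=0$ when $\tilde y\in\{0,2h\}$. Inequality (4) is the Cauchy–Schwarz inequality for $\tilde z=\tilde z\cdot 1_{[\tilde y>0]}$. □

### A.2. Proof of Theorem 2.1

For $q\ne m$, put $h=|q-m|$ and consider the deviation of demand from the mean in the direction of $q$:

$$
(\tilde y,w)=
\begin{cases}
\big((m-\tilde d)^+,\,v\big), & q<m,\\
\big((\tilde d-m)^+,\,u\big), & q>m.
\end{cases}
$$

Every $f\in\mathcal F$ has $E_f(\tilde y^2)=w$. Since $\min(d,q)=q-(q-d)^+=d-(d-q)^+$, we also have

$$
S_f(q)=\min(m,q)-T,\qquad T=E_f\big((\tilde y-h)^+\big). \tag{6}
$$

**Step 1: The intervals $[q_1,q_2]$ and $[q_3,q_4]$.** For $\delta\in[\alpha,\beta]$, let $f_\delta$ place the masses

$$
\frac{\delta^2}{v},\quad 1-\frac{\delta^2}{\beta^2},\quad \frac{\delta^2}{u}
\qquad\text{at}\qquad
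m-\frac v\delta,\quad m,\quad m+\frac u\delta .
$$

The masses are nonnegative because $\delta\le\beta$, and they sum to one because $1/u+1/v=1/\beta^2$. The points are nonnegative because $\delta\ge\alpha$. The mean is $m-\delta+\delta=m$, and the upper and lower semivariances are $u$ and $v$. Thus $f_\delta\in\mathcal F$.

By (3) and (6), every $f\in\mathcal F$ satisfies

$$
S_f(q)\ge\min(m,q)-\frac{w}{4h}.
$$

If $q\in[q_1,q_2]\cup[q_3,q_4]$, then $\delta=w/(2h)$ lies in $[\alpha,\beta]$. Under this $f_\delta$, the variable $\tilde y$ takes only the values $0$ and $w/\delta=2h$, so equality holds. This proves the second and fourth lines of (5).

**Step 2: The intervals $[0,q_1]$ and $[q_2,q_3]$.** Suppose that $g\in\mathcal F$ is a worst case at both endpoints of an interval and has no mass in its interior. Then $S_g$ is affine on the interval. For any $f\in\mathcal F$, the difference $S_f-S_g$ is concave there and nonnegative at the endpoints. Hence $g$ is a worst case on the whole interval.

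The distribution $f_\alpha$ is a worst case at $q_1$ by Step 1, and at $0$ because $S_f(0)=0$ for all $f$. It has mass $1-b$ at zero and mass $b$ on $[m,\infty)$. Thus $S(q)=bq$ on $[0,q_1]$.

The distribution $f_\beta$ is a worst case at both $q_2$ and $q_3$ by Step 1. It has mass $u/\sigma^2$ at $m-v/\beta<q_2$ and mass $v/\sigma^2$ at $m+u/\beta>q_3$. Thus, on $[q_2,q_3]$,

$$
S(q)=\frac{u}{\sigma^2}\Big(m-\frac v\beta\Big)+\frac{v}{\sigma^2}\,q=\frac{vq+um}{\sigma^2}-\beta .
$$

**Step 3: The interval $[q_4,\infty)$.** Here $\tilde y=(\tilde d-m)^+$ and $2h\alpha\ge u$. Let $f\in\mathcal F$. Since demand is nonnegative,

$$
\big((m-\tilde d)^+\big)^2\le m\,(m-\tilde d)^+\le m^2\,1_{[\tilde d<m]} .
$$

Take expectations, noting that $E_f((m-\tilde d)^+)=E_f(\tilde y)$ because the mean is $m$. This gives

$$
E_f(\tilde y)\ge\alpha,\qquad \Pr(\tilde y>0)\le b. \tag{7}
$$

By (3) and (7), $2T\le u/(2h)\le\alpha\le E_f(\tilde y)$. Hence (4) yields

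$$
(\alpha-2T)^2\le b\,(u-4hT). \tag{8}
$$

Put $x=bq-m=bh-\alpha$ and $R=\sqrt{x^2+\kappa}$. Inequality (8) rearranges to $4T^2+4xT\le\kappa$, that is, to $(2T+x)^2\le R^2$. Therefore $T\le(R-x)/2$, and (6) gives

$$
S_f(q)\ge\tfrac12(m+bq-R).
$$

To attain this bound, place the masses

$$
1-b,\quad \frac b2\Big(1+\frac xR\Big),\quad \frac b2\Big(1-\frac xR\Big)
\qquad\text{at}\qquad
0,\quad q-\frac Rb,\quad q+\frac Rb .
$$

They sum to one, and they are positive because $0<b<1$ and $|x|<R$. Also,

$$
R^2=b^2h^2-b\,(2h\alpha-u)\le b^2h^2, \tag{9}
$$

so $q-R/b\ge m$. The mean is $bq-x=m$, and the lower semivariance is $(1-b)m^2=v$. By the equality in (9), the upper semivariance is

$$
bh^2-2hx+\frac{R^2}{b}=2h\,(bh-\alpha-x)+u=u .
$$

The distribution therefore belongs to $\mathcal F$. It has $T=\frac Rb\cdot\frac b2\big(1-\frac xR\big)=(R-x)/2$, which proves the last line of (5).

Every worst-case distribution used above has at most three support points. □

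### A.3. Proof of Theorem 2.2

As an infimum of concave functions, $S$ is concave. With $x$ and $R$ as in Step 3, its derivatives on the five intervals are

$$
b,\qquad 1-\frac{v}{4(m-q)^2},\qquad \frac{v}{\sigma^2},\qquad \frac{u}{4(q-m)^2},\qquad \frac b2\Big(1-\frac xR\Big).
$$

Adjacent expressions agree at $q_1,q_2,q_3,q_4$, where their values are $b$, $v/\sigma^2$, $v/\sigma^2$, and $\alpha^2/u$. At $q_4$ this uses $2h\alpha=u$, which gives $R=bh$ by (9). Thus $S'$ is continuous and nonincreasing, starts at $b$, and tends to $0$.

If $\gamma\ge b$, the profit $p(S(q)-\gamma q)$ is nonincreasing, so $q=0$ is optimal. Otherwise, any solution of $S'(q)=\gamma$ is optimal. For the remaining three ranges of $\gamma$ in the theorem, a solution lies in $[q_1,q_2]$, $[q_3,q_4]$, and $[q_4,\infty)$, respectively. The first two equations give the stated square roots directly. The last reads $x/\sqrt{x^2+\kappa}=1-2\gamma/b$, whose solution is

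$$
x=\frac{b-2\gamma}{2}\sqrt{\frac{\kappa}{\gamma(b-\gamma)}} .
$$

Substituting into $q=(m+x)/b$ completes the proof. □
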